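# A Hadamard Bound for Dense Sets of Hypercube Vertices, and the Precision Required to Place Them on a Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subset of the hypercube $\{0,1\}^n$ has density $\alpha$ if it has $\alpha 2^n$ elements. In his work on recovering a boolean perceptron from its Chow parameters, Goldberg proved two facts about dense sets. A hyperplane spanned by such a set has small integer coefficients, and such a set lies on a hyperplane as soon as it is close enough to one. His bounds are quasi-polynomial in $n/\alpha$.

We determine how far both can be improved. Let $S$ have density at least $2^{-k}$, with $k\ge1$. We prove that the lattice generated by the differences of elements of $S$ has determinant at most $((1+o(1))k)^{k/2}$ as $k\to\infty$, uniformly in $n$, and that the constant 1 is best possible. For an absolute constant $C$, a hyperplane spanned by $S$ has an integer normal of length at most $(Ck)^{k/2}$. If $S$ is within distance $\frac13n^{-1/2}(Ck)^{-k/(2m)}$ of an affine subspace of codimension $m\ge1$, then all of $S$ lies on a hyperplane. For $n\ge k\ge 2m$ we construct examples showing that the last two bounds are optimal up to a factor $2^{O(k)}$.

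**Key words.** Hypercube, Hadamard's inequality, lattices, threshold functions

**AMS Subject classification.** 52C07, 52B12, 05D40, 68Q32

## 1 Introduction

The *difference lattice* $\Lambda(S)$ of a set $S\subseteq\{0,1\}^n$ consists of the integer combinations of the vectors $x-x'$ with $x,x'\in S$. Its determinant measures the arithmetic complexity of $S$. For instance, it bounds the coefficients of a hyperplane spanned by $S$. Hadamard's inequality [8] gives $\det\Lambda(S)\le n^{n/2}$.

We show that the dimension $n$ in this inequality can be replaced by the logarithm of the inverse density. Let $D(k)$ be the supremum of $\det\Lambda(S)$ over all $n$ and all $S\subseteq\{0,1\}^n$ with $|S|\ge2^{n-k}$. We prove that
$$D(k)=\big((1+o(1))\,k\big)^{k/2}\qquad(k\to\infty).$$

The question arises from Theorems 1 and 2 of Goldberg [7]. The table compares those theorems with ours, for sets of density at least $2^{-k}$.

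| | Goldberg [7] | This paper |
|---|---|---|
| Length of an integer normal to a hyperplane spanned by $S$ | $n^{O(k)}$ | $k^{k/2}\,2^{O(k)}$ |
| Distance from a hyperplane that forces $S$ onto a hyperplane | $n^{-O(k+\log n)}$ | $n^{-1/2}\,k^{-k/2}\,2^{-O(k)}$ |

For $n\ge k\ge2$, both new bounds are optimal up to the factor $2^{O(k)}$, which is polynomial in the inverse density.

We also determine, to the same accuracy, the effect of two further parameters. Suppose that $S$ is close to a subspace of codimension $m\le k/2$, and that the hyperplane may miss fewer than $2^{n-L}$ points of $S$, where $k\le L\le n$. Then the critical distance is $L^{-1/2}k^{-k/(2m)}2^{\pm O(k)}$.

### 1.1 Background and Previous Results

Chow [2] proved that a perceptron is determined by the number and the mean of its satisfying assignments. Goldberg [7] used the two geometric theorems above to obtain a robust version. Robust versions independent of $n$ are due to O'Donnell and Servedio [13] and to De, Diakonikolas, Feldman and Servedio [3]. Our subject is the geometric theorems themselves.

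The closest later result is Lemma 22 of [3], which sharpens Goldberg's second theorem. It requires distance $2^{-O(k^2)}$, times a factor depending on the fraction of points that may be missed. For the first theorem, the Littlewood–Offord inequality of Erdős [5] shows that the normal has $O(4^k)$ nonzero entries, so Goldberg's bound can be reduced to $2^{O(k^2)}$. In both cases we replace the exponent $O(k^2)$ by $\frac12k\log k+O(k)$.

Without a density assumption, the extremal behaviour was found by Alon and Vu [1], extending a construction of Håstad [10]. See [17] for a survey. Their matrices are the building block of the examples in Section 3.

Several ideas in our proofs have earlier sources.

- Goldberg builds a linear system from pairs of vertices that agree on prescribed coordinates, and our "pivots" are a variant of this.
- Lemma 1 is a fractional form of an inequality of Halász type [9], proved with Hölder's inequality as in Ferber, Jain and Zhao [6].
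- The use of entropy in Lemma 4 resembles the proof of Chang's inequality in [11].
- The sharp constant in $D(k)$ uses two theorems of Regev and Stephens-Davidowitz [15, 16], together with the canonical filtration of a lattice (see [16]). Nothing in Section 3 depends on these.

### 1.2 Notation and Terminology

Let $V=\{0,1\}^n$. The *density* of $S\subseteq V$ is $|S|/2^n$. We write $(x)_i$ for a component of $x$, $e_i$ for a standard unit vector, and $\bar x=x-(\frac12,\dots,\frac12)$. Norms are Euclidean, and $P_W$ is the orthogonal projection onto a linear subspace $W$. Spans are linear, except that a hyperplane "spanned by" a set of vertices is their affine hull. The symbol $\log$ denotes the binary logarithm. The letters $C$ and $c$ denote positive absolute constants that may vary between statements.

The *height* of a vector in a list is its distance from the span of its predecessors. The *volume* of the list is
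$$\operatorname{vol}(y_1,\dots,y_q)=\|y_1\wedge\dots\wedge y_q\|,$$
which equals the product of the heights. The determinant of a lattice of any rank is the volume of a basis. It is at least 1 for a sublattice of $\mathbb Z^n$, and it does not decrease on passing to a sublattice of the same rank.

We use the following standard fact ([12], or Lemma 1 of [7]).

**Fact 1** *The vertices in an affine subspace of codimension $r$ have density at most $2^{-r}$.*

## 2 Geometric Results

This section proves the determinant bound, in a form that also applies to sets lying only approximately in a subspace. The steps are as follows.

1. Lemmas 1 and 2 bound volumes in directions along which a dense set is constant.
2. Lemmas 3 and 4 analyse a procedure that finds a list of vectors of small volume. A translate of their span contains a dense part of $S$.
3. Theorem 1 adds the remaining points of $S$, and obtains the bound $(Ck)^{k/2}$.
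4. Lemmas 5 and 6 describe the sets that come close to this bound. Theorem 2 deduces the sharp constant.

Put $\psi(p)=\int_0^1|\cos\pi t|^p\,dt$. This function is strictly decreasing, and $\psi(2)=\frac12$. Since $\cos\pi t\le e^{-\pi^2t^2/2}$ for $|t|\le\frac12$, we have $\psi(p)\le\sqrt{2/(\pi p)}$. A *column basis* of a matrix is a set of indices whose columns form a basis of the column space.

**Lemma 1** *Let $M$ be an integer matrix such that $Mx$ is constant on a subset of $V$ of density $\alpha$. Given any probability distribution on the column bases, let $c_i$ be the probability that $i$ belongs to the basis. Then*
$$\alpha\le\prod_{i:\,c_i>0}\psi(1/c_i)^{c_i}.$$

**Proof.** After deleting dependent rows, $M$ has $q$ rows and rank $q$. Let $a_i$ be its columns, and let $p_B$ be the probability of the basis $B$. Fourier inversion gives
$$\alpha\le\int_{[0,1]^q}\prod_i|\cos\pi a_i\cdot\theta|\,d\theta\le\int_{[0,1]^q}\prod_{B:\,p_B>0}\Big(\prod_{i\in B}|\cos\pi a_i\cdot\theta|^{1/c_i}\Big)^{p_B}d\theta .$$
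Apply Hölder's inequality with exponents $1/p_B$. The map $\theta\mapsto(a_i\cdot\theta)_{i\in B}$ preserves Haar measure on the torus, so the integral belonging to $B$ is $\prod_{i\in B}\psi(1/c_i)$. The result follows. $\square$

**Lemma 2** *Let $W\subseteq\mathbb R^n$ be a rational subspace such that $P_W$ is constant on a subset of $V$ of density $\alpha>0$. For all rational $v_1,\dots,v_q\in[-1,1]^n$,*
$$\operatorname{vol}(P_Wv_1,\dots,P_Wv_q)\le(2q)^{q/2}/\alpha .$$

**Proof.** We may assume that the projections are independent, and replace $W$ by their span. Let $Q$ be a $q\times n$ matrix whose rows are an orthonormal basis of $W$, and let $N$ be its number of column bases. We have $\sum_B(\det Q_B)^2=1$. The Cauchy–Binet formula and Hadamard's inequality bound the volume by
$$q^{q/2}\sum_B|\det Q_B|\le q^{q/2}\sqrt N .$$

Take the uniform distribution on the column bases, so that $\sum c_i=q$. Subadditivity of entropy gives $N\le\prod(e/c_i)^{c_i}$. Lemma 1, applied to an integer matrix with row space $W$, gives $\alpha^2\le\prod(2c_i/\pi)^{c_i}$. Hence $N\alpha^2\le(2e/\pi)^q\le2^q$. $\square$

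We now describe the procedure. Let $S\subseteq V$ have density at least $2^{-k}$, where $k\ge1$, and put $K=k+1$. Let $T:\mathbb R^n\to\mathbb R^m$ be a linear map such that
$$\|T(x-x')\|\le1\quad\text{for all }x,x'\in S.\tag{1}$$
We allow $m=0$, which is the case needed for determinants. Put $\Phi u=(u,Tu)\in\mathbb R^n\oplus\mathbb R^m$. We identify $\mathbb R^n$ with the first summand, and write $E_i=\operatorname{span}(e_1,\dots,e_i)\oplus\mathbb R^m$.

> Start with $R=S$, an empty list $\mathcal L$, $P_0=P_{E_0}$ and $\Theta_0=0$. For $i=1,\dots,n$:
>
> 1. Let $G_i$ be the set of differences $x-x'$, where $x,x'\in R$ agree on all coordinates after $i$, and $(x)_i=1$, $(x')_i=0$.
> 2. If $G_i\neq\emptyset$, choose $u_i\in G_i$ and do the following.
>    - (a) For each $u\in G_i$ in turn, append $u-u_i$ to $\mathcal L$ unless it is already in the span of $\mathcal L$. Call the appended vectors *extras*.
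>    - (b) Append $u_i$ to $\mathcal L$. Call it a *pivot*.
> 3. Let $P_i$ be the projection onto the orthogonal complement of $\Phi\mathcal L$ within $E_i$. Put $\Theta_i=\Theta_{i-1}+\|P_ie_i\|^2$.
> 4. Delete from $R$ every $x$ with $\|P_i\bar x\|^2>\Theta_i/4+K/2$.

*Figure 1: Procedure for selecting difference vectors*

The vectors in $\mathcal L$ are independent and belong to $\Lambda(S)$. Those that precede the pivot $u_i$ are supported on the first $i-1$ coordinates.

**Observation 1** *At the end of round $i$, if $x,x'\in R$ agree on all coordinates after $i$, then $x-x'$ is in the span of $\mathcal L$.*

**Proof.** This is trivial for $i=0$. If $(x)_i=(x')_i$, use induction. Otherwise $\pm(x-x')\in G_i$, and step 2 puts $G_i$ in the span. $\square$

From now on $R$ and $\mathcal L$ denote the final set and list. Let $W$ be the orthogonal complement of $\mathcal L$ in $\mathbb R^n$, and let $r=\dim W$. By Observation 1, $P_W$ is constant on $R$.

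**Lemma 3** *For $L\ge0$, the vertices $x\in V$ that satisfy $\|P_i\bar x\|^2>\Theta_i/4+(K+L)/2$ for some $i$ have density at most $e^{-K-L}$. In particular, $R$ has density at least $2^{-K}$.*

**Proof.** Run the procedure first, so that all $P_i$ and $\Theta_i$ are fixed. Then choose $x$ uniformly from $V$.

The vector $y=P_{i-1}\bar x$ depends only on the first $i-1$ coordinates of $x$, and is orthogonal to $e_i$. The range of $P_i$ lies in the sum of $\mathbb Re_i$ and the range of $P_{i-1}$. So $P_i\bar x=P_i(y\pm\frac12e_i)$, with a fresh random sign. Averaging over this sign gives
$$\mathbb E\,e^{2\|P_i\bar x\|^2}=e^{2\|P_iy\|^2+\|P_ie_i\|^2/2}\cosh\big(2\langle P_iy,e_i\rangle\big).$$
Now $\cosh 2z\le e^{2z^2}$, and
$$\langle P_iy,e_i\rangle^2=\langle y-P_iy,e_i\rangle^2\le\|y\|^2-\|P_iy\|^2 .$$
Hence $\exp(2\|P_i\bar x\|^2-\Theta_i/2)$ is a nonnegative supermartingale that starts at 1. The probability that it ever exceeds $e^{K+L}$ is at most $e^{-K-L}$.

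With $L=0$, this shows that $R$ has density at least $2^{-k}-e^{-K}\ge2^{-K}$. $\square$

Let $I$ be the set of rounds that have a pivot. For $i\in I$, the component of $\Phi u_i$ orthogonal to its predecessors in $\Phi\mathcal L$ has the form $e_i+z_i$ with $z_i\in E_{i-1}$. Put
$$\ell_i=\|z_i\|^2,\qquad b_i=(e_i+z_i)/\sqrt{1+\ell_i}.$$
The vectors $b_i$ are orthonormal, and $\Phi u_i$ has height $\sqrt{1+\ell_i}$.

Let $X$ be uniform on $R$, let $X_{>i}$ denote its coordinates after $i$, and put
$$\sigma_i=4\,\mathbb E\operatorname{Var}\big((X)_i\mid X_{>i}\big)\in[0,1].$$
If $i\notin I$ then $G_i$ is empty, so $\sigma_i=0$. The next lemma says that a tall pivot uses up either entropy or variance, and that both are limited in terms of $K$.

**Lemma 4** *We have*
$$\sum_{i=1}^n(1-\sqrt{\sigma_i})\le K,\tag{2}$$
$$\sum_{i\in I,\ i\le h}\sigma_i\ell_i\le2+\sum_{i\le h}(1-\sigma_i)\qquad(0\le h\le n),\tag{3}$$
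$$\operatorname{vol}(\Phi\mathcal L)^2\le(400K)^{K-r}\prod_{i\in I}(1+\sigma_i\ell_i).\tag{4}$$
*Moreover $\sum_{i\in I}\sigma_i\ell_i\le3K$, $\Theta_n\le5K$ and $r\le K$.*

**Proof.** By Lemma 3, $X$ has at least $n-K$ bits of entropy. The binary entropy of $p$ is at most $2\sqrt{p(1-p)}$. By Jensen's inequality, the entropy of $(X)_i$ given $X_{>i}$ is therefore at most $\sqrt{\sigma_i}$. The chain rule gives (2).

Let $i\in I$, and let $x,x'\in R$ agree after coordinate $i$. We claim that
$$\langle b_i,\Phi(x-x')\rangle=\sqrt{1+\ell_i}\,\big((x)_i-(x')_i\big).$$
If $(x)_i=(x')_i$, this follows from Observation 1 for round $i-1$. Otherwise $\pm(x-x')\in G_i$, and by step 2(a) this vector differs from $u_i$ by a combination of the predecessors of $u_i$. This proves the claim.

Consequently
$$\operatorname{Var}\langle b_i,\Phi X\rangle\ge\mathbb E\operatorname{Var}\big(\langle b_i,\Phi X\rangle\mid X_{>i}\big)=(1+\ell_i)\sigma_i/4 .$$
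The $b_i$ with $i\le h$ are orthonormal vectors in $E_h$. By (1), the projection of $\Phi X$ onto $E_h$ has total variance at most $h/4+1/2$. Thus $\sum_{i\in I,\,i\le h}(1+\ell_i)\sigma_i\le h+2$, which is (3).

From (2) we get $\sum_i(1-\sigma_i)\le2K$, and so $\sum_I\sigma_i\ell_i\le2K+2\le3K$. For $i\in I$ we have
$$\|P_ie_i\|^2=1-\langle b_i,e_i\rangle^2=\frac{\ell_i}{1+\ell_i}\le(1-\sigma_i)+\sigma_i\ell_i .$$
For $i\notin I$ we have $\|P_ie_i\|^2=1=1-\sigma_i$. Summing gives $\Theta_n\le5K$.

By (1) and step 4 of round $i-1$, every $u\in G_i$ satisfies
$$\|P_{i-1}\Phi u\|\le2\sqrt{\Theta_{i-1}/4+K/2}+1\le\sqrt{7K}+1 .$$
(For $i=1$, use $P_0\bar x=0$.) So every height in $\Phi\mathcal L$, for extras as well as pivots, is at most $2(\sqrt{7K}+1)\le7\sqrt K$.

For a pivot we refine this bound. Put $s=\sqrt{\sigma_i}$. If $s>0$, then $1+\ell_i\le(1+\sigma_i\ell_i)/s^2$ and $s^{-s}\le e^{1-s}$. Hence
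$$1+\ell_i\le(49K)^{1-s}(1+\ell_i)^s\le(49e^2K)^{1-s}(1+\sigma_i\ell_i).$$
The resulting inequality also holds for $s=0$.

Let $g$ be the number of extras, so that $n-|I|=r+g$. By (2),
$$g+\sum_{i\in I}(1-\sqrt{\sigma_i})\le K-r .$$
This shows that $r\le K$. Multiplying the squared heights gives (4), since $49e^2<400$. $\square$

**Theorem 1** *Let $S\subseteq V$ have density at least $2^{-k}$, where $k\ge1$. Let $T:\mathbb R^n\to\mathbb R^m$ satisfy (1), and let $L\ge0$. There are independent vectors $w_1,\dots,w_q\in\Lambda(S)$ such that a translate of their span misses fewer than $2^{n-L}$ points of $S$, and*
$$\operatorname{vol}(\Phi w_1,\dots,\Phi w_q)\le(Ck)^{k/2}(1+L/k)^{m/2}.$$
*In particular, $\det\Lambda(S)\le(Ck)^{k/2}$.*

**Proof.** Run the procedure, and let
$$S^*=\{x\in S:\ \|P_n\bar x\|^2\le\Theta_n/4+(K+L)/2\}.$$
Then $R\subseteq S^*$, and $|S\setminus S^*|<2^{n-L}$ by Lemma 3. Fix $x_0\in R$. Extend $\mathcal L$ by vectors $v_1,\dots,v_j\in S^*-x_0$ to a basis of the span of $\mathcal L\cup(S^*-x_0)$. Here $j\le r\le K$. We take this basis as $w_1,\dots,w_q$. The volume to be estimated is
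$$\operatorname{vol}(\Phi\mathcal L)\cdot\operatorname{vol}(P_n\Phi v_1,\dots,P_n\Phi v_j).$$

The range of $P_n$ has dimension $r+m$ and contains $W$. Write it as an orthogonal sum $W\oplus Y$, with $\dim Y=m$. Then $P_n\Phi v_t=P_Wv_t+y_t$, where $y_t\in Y$ and
$$\|y_t\|\le\|P_n\Phi v_t\|\le\sqrt{7K+2L}+1\le4\sqrt{K+L}.$$
Expand $\bigwedge_t(P_Wv_t+y_t)$ into $2^j$ terms. A term with more than $m$ factors from $Y$ vanishes. By Lemma 2, applied to the set $R$, a term with $p\le m$ such factors has norm at most
$$2^K(2K)^{(j-p)/2}\big(16(K+L)\big)^{p/2}\le2^K(16K)^{r/2}(1+L/K)^{m/2}.$$

By Lemma 4, $\operatorname{vol}(\Phi\mathcal L)^2\le(400K)^{K-r}e^{3K}$. So the square of the whole volume is at most $(6400e^3K)^K(1+L/K)^m$. Since $K=k+1$, this has the required form.

For the last assertion take $m=0$ and $L=n$. No point is missed, so the $w_t$ generate a sublattice of $\Lambda(S)$ of the same rank. $\square$

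The rest of this section determines the best constant. All asymptotic statements are for $k\to\infty$, uniformly in $n$ and $S$.

For a discrete set $Z$, put $\rho(Z)=\sum_{z\in Z}e^{-\pi\|z\|^2}$. By Poisson summation, $\rho(\Gamma+x)\le\rho(\Gamma)$ for every lattice $\Gamma$. We use two theorems of Regev and Stephens-Davidowitz.

**Fact 2** [15] *For every lattice $\Gamma$ and all vectors $x,y$,*
$$\rho(\Gamma+x)^2\rho(\Gamma+y)^2\le\rho(\Gamma)^2\rho(\Gamma+x+y)\rho(\Gamma+x-y).$$

**Fact 3** (the reverse Minkowski theorem [16]) *If $\Gamma$ has rank $d\ge1$ and all its sublattices have determinant at least 1, then $\rho(t\Gamma)\le3/2$ for $t\ge10(\log d+2)$.*

**Lemma 5** *Let $k$ be large, and put $k_0=k+k/\log^2k$. Suppose that $S$ has density at least $2^{-k}$ and that $\det\Lambda(S)\ge k^{k/2}$. Then some $S_0\subseteq S$ of density at least $2^{-k_0}$ lies in a translate of a rational subspace of codimension $k-o(k)$.*

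**Proof.** Write $\Lambda=\Lambda(S)$ and $\Lambda_i=\Lambda\cap\operatorname{span}(e_1,\dots,e_i)$. Suppose that $\Lambda_i$ contains a vector $e_i+a_i$, with $a_i$ supported on the first $i-1$ coordinates. In that case put $f_i=\rho(\Lambda_{i-1}+a_i)/\rho(\Lambda_{i-1})$. Otherwise put $f_i=0$.

**Step 1.** We show that $\sum_i(1-f_i)\le9k$.

Let $\xi$ be a random integer with $\Pr(\xi=z)$ proportional to $e^{-\pi z^2}$. Then $\mathbb E\xi^2<\frac14$ and $\Pr(|\xi|=1)>0.079$. Its characteristic function satisfies
$$\varphi(t)=\mathbb E\cos2\pi\xi t\ge1-2\,\mathbb E\xi^2\cdot\sin^2\pi t\ge1-\tfrac12\sin^2\pi t\ge|\cos\pi t| .$$
Put $p_i=\rho(\Lambda_i)/\rho(\mathbb Z)^i$. Let $\theta$ be Haar-distributed on the annihilator of $\Lambda$ in $(\mathbb R/\mathbb Z)^n$. Since $S$ lies in one coset of $\Lambda$, Fourier inversion gives
$$2^{-k}\le\mathbb E\prod_i|\cos\pi(\theta)_i|\le\mathbb E\prod_i\varphi((\theta)_i)=p_n .$$
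Splitting $\Lambda_i$ according to its $i$-th coordinate gives $p_i\le p_{i-1}\big(1-0.079(1-f_i)\big)$. Since $p_0=1$ and $\ln2<9\cdot0.079$, the claim follows.

**Step 2.** Put $\lambda=\log^3k$ and
$$\Psi_i=\min_{\Lambda'\subseteq\Lambda_i}\ \lambda^{\,i-\operatorname{rank}\Lambda'}\det\Lambda',$$
where the minimum is over sublattices and $\det\{0\}=1$. We prove by induction that
$$\Psi_i\le\lambda^{2(1-f_i)}\Psi_{i-1}.$$
Since $\Psi_0=1$, Step 1 then gives $\Psi_i\le\lambda^{18k}$ at each stage.

Let $\Lambda'$ attain $\Psi_{i-1}$. Let $P$ be the projection orthogonal to $\Lambda'$, and put $\Gamma=P\Lambda_{i-1}$. By minimality, $\Lambda'$ contains every point of $\Lambda_{i-1}$ in its span. Again by minimality, every sublattice $\Gamma'$ of $\Gamma$ has $\det\Gamma'\ge\lambda^{\operatorname{rank}\Gamma'}$. Since $\det\Lambda'\ge1$, the inductive hypothesis gives $\operatorname{rank}\Gamma\le18k$. Fact 3, applied to $\Gamma/\lambda$, yields
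$$\rho(\Gamma/\omega)\le3/2,\qquad\text{where }\ \omega=\frac{\lambda}{10(\log(18k)+2)}=\Theta(\log^2k).\tag{5}$$
So the nonzero vectors of $\Gamma$ have length $\Omega(\omega)$, and
$$\sum_{y\in\Gamma\setminus0}e^{-\pi\|y\|^2/4}=o(1),\qquad\sum_{y\in\Gamma\setminus0}e^{-\pi\|y\|^2}\cosh(2\pi\|y\|)=o(1).$$

If $f_i\le\frac12$, then $\Lambda'$ itself shows that $\Psi_i\le\lambda\Psi_{i-1}$, which suffices. So suppose that $f_i>\frac12$. Fact 2 and the inequality of arithmetic and geometric means give
$$2f_i\,\rho(\Lambda_{i-1}+y)\le\rho(\Lambda_{i-1}+a_i+y)+\rho(\Lambda_{i-1}+a_i-y).$$
Integrate over $y$ in a fundamental domain of $\Lambda'$ in its span. We obtain $f_i\le\rho(\Gamma+v)/\rho(\Gamma)$, where $v$ is a shortest vector of $\Gamma+Pa_i$.

Every $y\in\Gamma$ has $\|y+v\|\ge\|y\|/2$. If $\|v\|>1$, this would give $f_i\le e^{-\pi}+o(1)<\frac12$. So $\|v\|\le1$, and hence $\cosh(2\pi\,y\cdot v)\le1+\|v\|^2\cosh(2\pi\|y\|)$. It follows that
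$$f_i\le\frac{e^{-\pi\|v\|^2}}{\rho(\Gamma)}\sum_{y\in\Gamma}e^{-\pi\|y\|^2}\cosh(2\pi\,y\cdot v)\le e^{-\pi\|v\|^2}\big(1+o(1)\|v\|^2\big)\le e^{-\|v\|^2}.$$
Thus $\|v\|^2\le\ln(1/f_i)\le2(1-f_i)$. Adjoin to $\Lambda'$ a vector of $\Lambda_i$ whose projection is $e_i+v$. The rank rises by one, and the determinant is multiplied by $\sqrt{1+\|v\|^2}\le e^{1-f_i}$. This completes the induction.

**Step 3.** Now let $\Lambda'$ attain $\Psi_n$, let $P$ be the projection orthogonal to it, and put $\Gamma=P\Lambda$. The span of $\Lambda'$ has codimension $r_0\le18k$. We have $\det\Lambda'\le\lambda^{18k}$, and (5) holds as before.

For uniform $x\in V$ and a standard Gaussian vector $\gamma$,
$$\mathbb E\,e^{\|P\bar x\|^2}=\mathbb E\,e^{\sqrt2\langle P\gamma,\bar x\rangle}\le\mathbb E\,e^{\|P\gamma\|^2/4}=2^{r_0/2}.$$
By Markov's inequality, at least half the points of $S$ have $\|P\bar x\|^2\le10k$. The differences of their projections are points of $\Gamma$ of squared length at most $40k$. By (5), there are at most $\frac32e^{40\pi k/\omega^2}=2^{O(k/\log^4k)}$ such points. Hence $P$ is constant on some $S_0\subseteq S$ of density at least $2^{-k_0}$. Fact 1 gives $r_0\le k_0$.

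Finally, extend a basis of $\Lambda'$ to a basis of the span of $\Lambda$, using at most $r_0$ differences of points of $S$. Lemma 2 gives
$$k^{k/2}\le\det\Lambda\le\lambda^{18k}\,2^{k_0}(36k)^{r_0/2}.$$
So $r_0\ge k-O(k\log\log k/\log k)$. $\square$

Next we show that nearly all the equations satisfied by $S_0$ involve only about $2k$ coordinates in total.

**Lemma 6** *Fix $\eta>0$, and let $S_0$ be as in Lemma 5. There are a set $J$ of coordinates and an integer $r'=k-o(k)$ such that $|J|\le(2+\eta)r'$, and the restrictions to $J$ of the points of $S_0$ lie in an affine subspace of $\mathbb R^J$ of codimension $r'$.*

**Proof.** Let $M$ be an integer matrix of rank $r_0=k-o(k)$ that is constant on $S_0$. Write $\operatorname{rk}F$ for the rank of the columns indexed by $F$. Choose $F$ to maximise $|F|-(2+\eta)\operatorname{rk}F$. Let $J$ be its complement, and put $r'=r_0-\operatorname{rk}F$.

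Comparing $F$ with the set of all coordinates gives $|J|\le(2+\eta)r'$. The vectors in the row space of $M$ that vanish on $F$ form a space of dimension $r'$, and they supply the required equations on $J$. It remains to show that $\operatorname{rk}F=o(k)$.

By Fact 1, the points of $S_0$ have at most $2^{|J|-r'}$ different restrictions to $J$. Fixing the most frequent one leaves a subset of $\{0,1\}^F$ of density at least $2^{r'-k_0}$. The submatrix of $M$ with columns $F$ is constant on this subset.

We use a theorem of Edmonds [4]. Among the points of the independent-set polytope of a matroid on $F$ whose coordinates are all at most $\tau$, the largest coordinate sum is
$$\min_{F'\subseteq F}\big(\operatorname{rk}F'+\tau|F\setminus F'|\big).$$
For $\tau=1/(2+\eta)$, our choice of $F$ makes this minimum equal to $\operatorname{rk}F$. So some distribution on the column bases of the submatrix has all $c_i\le1/(2+\eta)$.

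Lemma 1 now gives $2^{r'-k_0}\le\psi(2+\eta)^{\operatorname{rk}F}$, that is,
$$\big(2\psi(2+\eta)\big)^{\operatorname{rk}F}\ge2^{r_0-k_0}=2^{-o(k)}.$$
Since $2\psi(2+\eta)<1$, we conclude that $\operatorname{rk}F=o(k)$. $\square$

**Theorem 2** *As $k\to\infty$, $D(k)=\big((1+o(1))k\big)^{k/2}$.*

**Proof.** **Lower bound.** Take a Hadamard matrix of order $d\le k$. Let $S$ consist of the pairs $(x,y)\in\{0,1\}^{2d}$ for which $x-y$ is zero or a row of the matrix. The density of $S$ is at least $2^{-d}$. The lattice $\Lambda(S)$ consists of the integer pairs whose difference lies in the lattice generated by the rows. So it has index $d^{d/2}$ in $\mathbb Z^{2d}$.

Paley [14] constructed Hadamard matrices of order $p+1$ for all primes $p\equiv3\pmod4$. By the prime number theorem for progressions, with its classical error term, we can take $d\ge k-k/\log^2k$. Then $d^{d/2}=k^{k/2}2^{-o(k)}$.

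**Upper bound.** Fix $\eta>0$. Let $S$ have density at least $2^{-k}$. We may assume that $\det\Lambda(S)\ge k^{k/2}$. Take $S_0$, $J$ and $r'$ from Lemmas 5 and 6, and let $F$ be the complement of $J$. Order the coordinates so that $F$ comes first.

Run the procedure of Figure 1 on $S_0$, with $m=0$ and $K=k_0+1$. Put $\delta=K-r'=o(k)$. The restrictions to $J$ of the vectors in $\mathcal L$ lie in a linear subspace of codimension $r'$. Hence $K-\delta\le r\le K$.

The pivots $u_i$ with $i\in J$ have independent restrictions to $J$, so
$$|I\cap J|\le|J|-r'\le(1+\eta)K .$$
In particular, there are $r'$ indices in $J$ with $\sigma_i=0$. By (2), the sum of $1-\sigma_i$ over all the other indices is at most $2\delta$. Applying (3) with $h=|F|$ and with $h=n$ gives
$$\sum_{I\cap F}\sigma_i\ell_i=o(k),\qquad\sum_{I\cap J}\sigma_i\ell_i\le K+o(k).$$
In (4), use $1+z\le e^z$ on $I\cap F$, and $1+z\le(2/\sqrt e)\,e^{z/2}$ on $I\cap J$. The result is
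$$\operatorname{vol}(\mathcal L)^2\le K^{K-r}\,2^{(1+\eta)K+o(k)}.\tag{6}$$

Fix $x_0\in R$. Extend $\mathcal L$ to a basis of the span of $\Lambda(S)$ by vectors $x_t-x_0$, where $x_t\in S$ and $1\le t\le j\le r$. Then
$$\det\Lambda(S)\le\operatorname{vol}(\mathcal L)\cdot\Big\|\bigwedge_{t=1}^j(P_W\bar x_t-P_W\bar x_0)\Big\|.$$
This exterior product is a signed sum of $j+1$ products, each of $j$ vectors of the form $P_W\bar x_t$. Split each $\bar x_t$ into its parts on $J$ and on $F$, and expand again.

Each part on $J$ has squared length $|J|/4\le(2+\eta)K/4$.

For the parts on $F$, let $W_F\subseteq\mathbb R^F$ consist of the restrictions to $F$ of vectors in $W$. For $z\in\mathbb R^F$ we have $P_Wz=P_WP_{W_F}z$. Fixing the most frequent restriction to $J$ among the points of $R$ leaves a subset of $\{0,1\}^F$ of density at least $2^{-\delta}$, on which $P_{W_F}$ is constant. By Fact 1, $\dim W_F\le\delta$. By Lemma 2, the images under $P_W$ of any $p$ parts on $F$ have volume at most $2^\delta(2p)^{p/2}$, and their volume is zero if $p>\delta$.

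So at most $(j+1)\sum_{p\le\delta}\binom jp=2^{o(k)}$ terms of the expansion are nonzero. For large $k$ we have $2\delta\le(2+\eta)K/4$, and each term then has norm at most $2^\delta\big((2+\eta)K/4\big)^{r/2}$. Together with (6), this gives
$$(\det\Lambda(S))^2\le K^K\,2^{(1+\eta)K-r}(1+\eta/2)^r\,2^{o(k)}\le K^K\,2^{2\eta K+o(k)}.$$
Finally $K^K=k^k2^{o(k)}$, and $\eta$ was arbitrary. $\square$

## 3 Consequences for Fitting Hyperplanes

We return to the two theorems of [7]. The positive results follow from Theorem 1. The examples use the following result.

**Fact 4** (Alon and Vu [1]; see also [17]) *Let $\chi(d)$ be the largest absolute value of an entry of the inverse of an invertible $d\times d$ matrix with entries in $\{0,1\}$. Then $\chi(d)\ge d^{d/2}2^{-2d-o(d)}$. In particular, $\chi(d)\ge(cd)^{d/2}$ for all $d\ge1$.*

Let $M$ be a matrix attaining $\chi(d)$, with the large entry in the column $y=M^{-1}e_j$. Put $a=(y,-1)\in\mathbb R^{d+1}$. Let $B_0\subseteq\{0,1\}^{d+1}$ consist of the origin and the rows of the matrix $(M\mid e_j)$. Then
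$$B_0\text{ spans the hyperplane }a^\perp,\qquad\|a\|\ge\chi(d),\qquad a\cdot e_{d+1}=-1.\tag{7}$$

**Theorem 3** *Let $k\ge1$. Let $H$ be a hyperplane spanned by $H\cap V$, and suppose that this set has density at least $2^{-k}$. Then $H$ has a nonzero integer normal of length at most $(Ck)^{k/2}$. For all $n\ge k\ge2$, there is such a hyperplane whose nonzero integer normals all have length at least $(ck)^{k/2}$.*

**Proof.** Let $w$ be a primitive integer normal of $H$. The lattice $\mathbb Z^n\cap w^\perp$ has determinant $\|w\|$, and $\Lambda(H\cap V)$ is a sublattice of the same rank. So Theorem 1 gives the upper bound.

For the example, take $d=\lfloor k\rfloor-1$ and $H=a^\perp\times\mathbb R^{n-d-1}$. Its vertices span it, and have density at least $2^{-d-1}$. Since $a$ has an entry $-1$, every integer normal is an integer multiple of $(a,0)$. Now apply Fact 4. $\square$

In the normalisation of [7], this says that the entries of the unit normal are integer multiples of a number that is at least $(Ck)^{-k/2}$.

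**Theorem 4** *Let $k\ge1$, $m\ge1$ and $L\ge0$. Suppose that $S\subseteq V$ has density at least $2^{-k}$ and lies within distance $\beta$ of an affine subspace of codimension $m$, where*
$$\beta<\tfrac12\,(Ck)^{-k/(2m)}\,(1+L/k)^{-1/2}.$$
*Then some hyperplane misses fewer than $2^{n-L}$ points of $S$. In particular, if $\beta\le\frac13n^{-1/2}(Ck)^{-k/(2m)}$, then some hyperplane contains all of $S$.*

**Proof.** We may assume that $\beta>0$. Let the rows of $Q$ be an orthonormal basis of the normal space of the given subspace. Then $T=Q/(2\beta)$ satisfies (1). Take $w_1,\dots,w_q$ from Theorem 1. If $q=n$, then
$$\operatorname{vol}(\Phi w_1,\dots,\Phi w_n)=|\det(w_1,\dots,w_n)|\cdot\big(1+(2\beta)^{-2}\big)^{m/2}\ge(2\beta)^{-m},$$
which exceeds the bound of Theorem 1. So $q<n$, and the translate given by that theorem lies in a hyperplane.

For the last assertion, take $L=n$ and use $1+n/k\le2n$. $\square$

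For $L\ge k$, the distance allowed by Theorem 4 is at least $2^{-O(k)}k^{-k/(2m)}L^{-1/2}$. The next theorem shows that the dependence on all three parameters is correct, up to the factor $2^{O(k)}$.

**Theorem 5** *Let $m\ge1$ and $2m\le k\le L\le n$. There is a set $S\subseteq V$ of density at least $2^{-k}$ such that*

1. *$S$ lies within distance $C^k\,k^{-k/(2m)}L^{-1/2}$ of an affine subspace of codimension $m$, and*
2. *every hyperplane misses at least $2^{n-L}$ points of $S$.*

**Proof.** Put $d=\lfloor k/m\rfloor-1\ge1$ and $t=\lfloor(L-k)/m\rfloor$. Take $a$ and $B_0$ as in (7). We first build one block in dimension $d+1+t$. Its last $t$ coordinates receive small equal weights. These typically have little effect, but at one rare vertex they cancel the whole offset $a\cdot e_{d+1}$.

Let
$$Z=\Big\{z\in\{0,1\}^t:\ \Big|\sum_i(z)_i-t/2\Big|\le\sqrt t\Big\}.$$
By Chebyshev's inequality, $Z$ has density at least $\frac34$. By Fact 1, its affine hull is $\mathbb R^t$. Define
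$$B=(B_0\times Z)\cup\{(e_{d+1},1,\dots,1)\}.$$
The density of $B$ is at least $\frac34(d+1)2^{-d-1}\ge2^{-d-1}$. The set $B_0\times Z$ spans the hyperplane $a^\perp\times\mathbb R^t$, which misses the added vertex. Hence $B$ lies on no hyperplane.

Consider the affine function
$$\phi(x,z)=a\cdot x+\frac2t\Big(\sum_i(z)_i-\frac t2\Big),$$
where the second term is omitted if $t=0$. For $t\ge1$, we have $|\phi|\le2/\sqrt t$ on $B_0\times Z$, and $\phi=0$ at the added vertex. For $t=0$, we have $|\phi|\le1$ on $B$. In both cases $B$ lies within distance $3/(\chi(d)\sqrt{t+1})$ of the hyperplane $\phi=0$.

Put $N=m(d+1+t)\le L$, and let $S=B^m\times\{0,1\}^{n-N}$. The density of $S$ is at least $2^{-m(d+1)}\ge2^{-k}$.

Imposing $\phi=0$ on every block defines an affine subspace of codimension $m$. We have $t+1\ge\max\{1,(L-k)/m\}\ge L/(2k)$. So each point of $S$ is within distance
$$\frac{3\sqrt m}{\chi(d)\sqrt{t+1}}\le\frac{3k}{\chi(d)\sqrt L}$$
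of this subspace. By Fact 4,
$$\log\chi(d)\ge\frac k{2m}\log\frac km-O(k/m)\ge\frac k{2m}\log k-O(k).$$
This proves the first assertion.

For the second, suppose that the equation of a hyperplane involves one of the last $n-N$ coordinates. Then it misses at least half of $S$, which is at least $2^{n-N}$ points. Any other hyperplane misses a point of $B^m$, together with its $2^{n-N}$ extensions. In both cases it misses at least $2^{n-L}$ points. $\square$

### 3.1 Conclusions and Open Problems

The two geometric theorems of [7] are now determined up to factors polynomial in the density $\alpha$, for $2^{-n}\le\alpha\le\frac14$. Both involve the quantity $(1/\alpha)^{\frac12\log\log(1/\alpha)}$, so neither has a bound polynomial in $n/\alpha$. The dimension disappears from the first theorem, and enters the second as $\sqrt n$. Polynomial precision does suffice when the set is close to a subspace of codimension at least $\log\log(1/\alpha)$.

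We have found the best constant only for the determinant. Theorem 2 shows that the constant $C$ in Theorem 3 can be taken to be $1+o(1)$. We do not know whether hyperplanes attain this, and the best constant in Theorem 4 is also open.

The inequality $D(k)\le k^{k/2}$ is false for $k=1$, since for $n\ge3$ the vertices of even weight give determinant 2. It would be interesting to know whether $D(k)/k^{k/2}$ is bounded by a polynomial in $k$.

## References

[1] N. Alon and V. H. Vu. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, pp. 133–160.

[2] C. K. Chow. (1961). On the characterization of threshold functions. *Proc. Symp. on Switching Circuit Theory and Logical Design*, pp. 34–38.

[3] A. De, I. Diakonikolas, V. Feldman and R. A. Servedio. (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *Journal of the ACM*, 61(2). Numbering follows arXiv:1206.0985.

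[4] J. Edmonds. (1970). Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, Gordon and Breach, pp. 69–87.

[5] P. Erdős. (1945). On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, pp. 898–902.

[6] A. Ferber, V. Jain and Y. Zhao. (2022). On the number of Hadamard matrices via anti-concentration. *Combinatorics, Probability and Computing*, 31. arXiv:1808.07222.

[7] P. W. Goldberg. (2006). A bound on the precision required to estimate a boolean perceptron from its average satisfying assignment. *SIAM Journal on Discrete Mathematics*, 20(2), pp. 328–343.

[8] J. Hadamard. (1893). Résolution d'une question relative aux déterminants. *Bulletin des Sciences Mathématiques*, 17, pp. 240–246.

[9] G. Halász. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8, pp. 197–211.

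[10] J. Håstad. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3), pp. 484–492.

[11] R. Impagliazzo, C. Moore and A. Russell. (2014). An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28(1), pp. 173–176.

[12] A. M. Odlyzko. (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A*, 47, pp. 124–133.

[13] R. O'Donnell and R. A. Servedio. (2011). The Chow parameters problem. *SIAM Journal on Computing*, 40(1), pp. 165–199.

[14] R. E. A. C. Paley. (1933). On orthogonal matrices. *Journal of Mathematics and Physics*, 12, pp. 311–320.

[15] O. Regev and N. Stephens-Davidowitz. (2017). An inequality for Gaussians on lattices. *SIAM Journal on Discrete Mathematics*, 31(2), pp. 749–757.

[16] O. Regev and N. Stephens-Davidowitz. (2024). A reverse Minkowski theorem. *Annals of Mathematics*, 199(1), pp. 1–49.

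[17] G. M. Ziegler. (2000). Lectures on 0/1-polytopes. *Polytopes: Combinatorics and Computation*, Birkhäuser, pp. 1–41.
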